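# The Minimax Rate of Differentially Private Treatment Effect Estimation across Heterogeneous Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals differ in whom they admit and whom they treat, so a patient's only possible match may be at another hospital. We determine how accurately the average treatment effect (ATE) can then be estimated when every site requires differential privacy (DP) and an untrusted server sees all messages. We consider $N$ patients at a fixed number $J\ge2$ of sites of comparable size, $d$ covariate strata, bounded outcomes with shared conditional means, and overlap only in the pooled population. For a common budget $\epsilon\le1$ and $\delta\le\epsilon/d^4$, the minimax root mean squared error is, up to constant factors,
$$\min\left\{1,\ \frac1{\sqrt N}+\frac{d}{N\log\left(1+\epsilon\, d^{1/(2J-2)}\right)}\right\}.$$
For small budgets, privacy therefore costs $d^{1-1/(2J-2)}/(N\epsilon)$, with an exponent that depends on the number of sites. The lower bound allows arbitrary interaction. A pure DP protocol attains it in one round when $J\ge3$ and in two rounds when $J=2$. For unequal budgets, we determine the rate up to logarithmic factors.

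## 1 Introduction

A main reason for hospitals to collaborate is that none of them observes every relevant comparison. One hospital may always operate on a certain kind of patient while another never does. Neither can estimate the effect of surgery alone, although together they can.

Koga, Chaudhuri and Page [1] introduced multi-site ATE estimation with a DP guarantee at each site. Their sites match patients exactly on a discrete covariate, and a server averages the private local estimates. They assume that all sites sample from one distribution, and they leave sites with different distributions open. We solve that problem in the minimax sense for a fixed number of sites, allowing each site its own covariate distribution and treatment policy.

The problem poses three challenges. First, matching must cross site boundaries, so the target is a nonlinear function of counts that no party holds. Second, a stratum with fewer than $1/\epsilon$ patients is lost in a private histogram, and discarding such strata can cost $d/(N\epsilon)$. Third, a lower bound must cover sites that exchange any number of adaptive messages.

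We address the first two challenges by splitting a matching estimator according to stratum size. Debiased histograms handle the large strata. For the small ones, the sites send randomly signed sums over many strata, and the server multiplies them. For the third challenge, we construct populations in which the effect in a stratum depends on the parity of the number of sites that offer the treatment there.

The two arguments meet at the same threshold. Strata with about $m$ patients, for $1\le m\le1/\epsilon$, become collectively usable when $\sqrt d\,(m\epsilon)^{J-1}$ reaches a constant. The resulting privacy costs for two, three and four sites are
$$\frac{d^{1/2}}{N\epsilon},\qquad \frac{d^{3/4}}{N\epsilon},\qquad \frac{d^{5/6}}{N\epsilon}.$$
Theorem 1 gives the full rate, including its transition to the non-private rate. Theorem 2 treats unequal budgets.

### 1.1 Related Work

Besides [1], the closest work concerns non-private ATE estimation with discrete covariates. Zeng et al. [2] proved the lower bound $N^{-1/2}+d/(N\log N)$ for $d\lesssim N\log N$, and Tan and Syrgkanis [3] report a matching estimator. Our rate reduces to theirs at $\epsilon=1$. Private estimators for a single observational dataset appear in [4, 5, 6]. Khellaf et al. [7] use pooled overlap in federated estimation without DP.

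Another line of work studies private computation across parties. McGregor et al. [8] proved a nearly square-root error bound for two-party inner products; see also [9]. Our lower bound starts from their observation that independent inputs remain independent and unpredictable given a private transcript. Kairouz et al. [10] treat parity with one bit per party. Products of privacy budgets arise under componentwise local privacy [11]. Two-server correlation and regression are studied in [12, 13], where products of noisy batch means are used.

We borrow several further tools: signed sketches [14], random Fourier features [15], debiasing of Laplace noise [16], and the reduction of a correlation problem to zero correlation [17]. Our bias correction and moment-matched priors follow the approach of Wu and Yang [18]. Issartel [19] uses moment matching under local privacy.

## 2 Preliminaries & Problem Setting

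### 2.1 Differential Privacy & Federated Protocols

A *protocol* consists of finitely many messages. Each depends on the sender's data, its private randomness and the earlier messages. The transcript $\Pi$ contains all messages and public randomness, and the server's estimate is a function of $\Pi$. There are no hidden channels or computational assumptions.

**Definition 1.** A protocol is $(\epsilon_j,\delta_j)$-DP at site $j$ if
$$\Pr[\Pi\in A\mid D]\le e^{\epsilon_j}\Pr[\Pi\in A\mid D']+\delta_j$$
for every event $A$ and all inputs $D,D'$ that differ in one record of site $j$.

We use the Laplace mechanism and basic composition [20]. If $\kappa\ge\delta_j/\epsilon_j$, the definition implies
$$\Pr[\Pi\in A\mid D]+\kappa\le e^{\epsilon_j}\left(\Pr[\Pi\in A\mid D']+\kappa\right).\tag{1}$$

### 2.2 Average Treatment Effect

Site $j$ holds $N_j$ i.i.d. records $(X,W,Y)\in[d]\times\{0,1\}\times[0,1]$ from a distribution $P_j$, independently of the other sites. Here $X$ is the covariate, $W$ the treatment and $Y=Y(W)$ the observed outcome. Let $N=\sum_jN_j$, $\bar P=\sum_j(N_j/N)P_j$ and $p_x=\bar P(X=x)$. We make three assumptions.

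1. **Unconfoundedness.** At each site, $W$ is independent of $(Y(0),Y(1))$ given $X$.
2. **Shared outcome model.** The mean $\mu_w(x)=\mathbb E[Y(w)\mid X=x]$ does not depend on the site.
3. **Pooled overlap.** $\eta\le\bar P(W=1\mid X=x)\le1-\eta$ whenever $p_x>0$.

The estimand is the ATE in the pooled population,
$$\tau=\sum_xp_x\left(\mu_1(x)-\mu_0(x)\right).$$

### 2.3 Problem Setting

Fix $J\ge2$, $\eta\in(0,1/2)$ and $\gamma\in(0,1/J]$. Throughout, we assume
$$d\ge2,\qquad N_j\ge\gamma N,\qquad 0<\epsilon_1\le\dots\le\epsilon_J\le1,\qquad 0\le\delta_j\le\epsilon_j/d^4 .$$
Constants, including those in $\lesssim$ and $\asymp$, depend only on $J,\eta,\gamma$. Let $\mathcal R$ be the infimum, over private protocols, of the worst-case root mean squared error under Assumptions 1–3.

**Theorem 1.** Suppose that all budgets equal $\epsilon$, and put $\Lambda=\epsilon\,d^{1/(2J-2)}$. Then
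$$\mathcal R\asymp\min\left\{1,\ \frac1{\sqrt N}+\frac d{N\log(1+\Lambda)}\right\}.$$
A pure DP protocol with public randomness attains this rate, in one round if $J\ge3$ and in two rounds if $J=2$.

**Theorem 2.** For general budgets, let
$$m_*=\max\left\{\max_{2\le k\le J}\left(\sqrt d\,\epsilon_2\cdots\epsilon_k\right)^{-1/(k-1)},\ \max_{1\le k\le J}\left(d\,\epsilon_1\cdots\epsilon_k\right)^{-1/k}\right\}.$$
Then
$$\min\left\{1,\frac1{\sqrt N}+\frac d{N\log(2d)}+\frac{dm_*}N\right\}\lesssim\mathcal R\lesssim\min\left\{1,\frac1{\sqrt N}+\frac dN+\frac{dm_*\log^{J+1}(2d)}N\right\}.$$
A two-round pure DP protocol attains the upper bound.

## 3 Method

We first choose a non-private estimator that is a sum over strata, and then compute that sum privately. Budgets are equal in this section. Appendix C proves the upper bound of Theorem 2.

### 3.1 Non-private Matching Estimator

Each site replaces every outcome $Y$ by a $\mathrm{Bernoulli}(Y)$ draw. It then draws $M_j\sim\mathrm{Poi}(N_j/2)$ and keeps its first $\min(M_j,N_j)$ records. The event that some $M_j>N_j$ has probability $O(1/N)$. Since we clip the final estimate to $[-1,1]$, we may analyze untruncated Poisson samples at a cost of $O(N^{-1/2})$.

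Let $V_{jx}\in\mathbb Z_{\ge0}^4$ count the four values of $(W,Y)$ in stratum $x$ at site $j$, and let $V_x=\sum_jV_{jx}$. The coordinates of the $V_x$ are independent Poisson variables with means $(N/2)\bar P(x,w,y)$. For $v=(v_{wy})\in\mathbb R^4$, write $n_w=v_{w0}+v_{w1}$, and let $|v|$ be the Euclidean norm.

Choose a smooth function $\chi$ from the unit sphere to $[0,1]$, compactly supported in $\{n_0,n_1>0\}$, that equals one on the unit vectors of the cone
$$\mathcal C=\{v\ge0:\ \min(n_0,n_1)\ge\eta(n_0+n_1)/2\}.$$
Define $f(0)=0$ and
$$f(v)=\chi(v/|v|)\,(n_0+n_1)\left(\frac{v_{11}}{n_1}-\frac{v_{01}}{n_0}\right).$$
On $\mathcal C$, this is a stratum's total under exact matching, with each patient matched to the average of the opposite arm. The function $f$ is homogeneous of degree one and smooth away from zero. Hence it is Lipschitz, and $|\partial^\alpha f(v)|\lesssim|v|^{1-|\alpha|}$ for each fixed $\alpha$.

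A correction on small counts reduces the bias.

**Lemma 1.** For each integer $K\ge2$ there is a finitely supported $r_K:\mathbb Z^4\to\mathbb R$ with $\sum_v|r_K(v)|\lesssim4^K$ such that
$$\left\|\frac2N\sum_x(f+r_K)(V_x)-\tau\right\|_{L^2}\lesssim\frac1{\sqrt N}+\frac d{NK}+\frac{4^K\sqrt d}N .$$

The proof is in Appendix A. Taking $K=2$ shows that $f$ alone has error $O(N^{-1/2}+d/N)$.

### 3.2 Per-Site Estimation Algorithm

The sites send two kinds of messages. When we discuss computing a sum, *error* means root mean squared error with the counts held fixed.

**Lemma 2 (product sketch).** Let $\omega_1,\dots,\omega_d$ be independent public random variables. Suppose that site $j$ computes $A_{jx}\in\mathbb C$, with $|A_{jx}|\le1$, from $V_{jx}$ and $\omega_x$. Suppose also that $(A_{jx})_x$ has $\ell_1$ sensitivity at most $\Delta$. For $\epsilon'\le\Delta$, a one-round $\epsilon'$-DP protocol estimates $\sum_x\mathbb E\prod_jA_{jx}$ with error
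$$O\left(\sqrt d\,(\Delta/\epsilon')^{J-1}+(\Delta/\epsilon')^J\right).$$

*Proof.* Let $b=2\Delta/\epsilon'$. Partition the strata into blocks of size $\lceil b^2\rceil$, the last possibly smaller. Independently for each $x$, draw public signs $\sigma_{1x},\dots,\sigma_{Jx}$ uniformly subject to $\prod_j\sigma_{jx}=1$. For each block $B$, site $j$ sends
$$S_{jB}=\sum_{x\in B}\sigma_{jx}A_{jx}+\xi_{jB},$$
where $\xi_{jB}$ has independent $\mathrm{Lap}(b)$ real and imaginary parts. This is $\epsilon'$-DP.

The estimate is $\sum_B\prod_jS_{jB}$. It is unbiased, because $\mathbb E\prod_j\sigma_{jx_j}$ is one if $x_1=\dots=x_J$ and zero otherwise. The Hölder and Khintchine inequalities give
$$\mathbb E\prod_j|S_{jB}|^2\le\prod_j\|S_{jB}\|_{L^{2J}}^2\lesssim b^{2J}.$$
There are at most $d/b^2+1$ blocks, and they are independent. ∎

This lemma handles smooth functions of pooled counts. Suppose that
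$$g(v)=\int\hat g(\omega)e^{\mathrm i\omega\cdot v}\,d\omega,\qquad \|g\|_*:=\int|\hat g(\omega)|(1+|\omega|)^J\,d\omega<\infty .$$
Draw $\omega_x$ with density proportional to the last integrand. For $s>0$, set
$$A_{jx}=\frac{e^{\mathrm is\,\omega_x\cdot V_{jx}}}{1+|\omega_x|},\tag{2}$$
and let site 1 multiply its feature by the phase of $\hat g(\omega_x)$. Then $\|g\|_*\,\mathbb E\prod_jA_{jx}=g(sV_x)$, and we may take $\Delta=2s$. Taking real parts, we estimate $\sum_xg(sV_x)$ with budget $\epsilon'\le s$ and error
$$\lesssim\|g\|_*\left(\sqrt d\,(s/\epsilon')^{J-1}+(s/\epsilon')^J\right).\tag{3}$$

**Lemma 3 (debiased histogram).** Fix a smooth $h:\mathbb R^4\to\mathbb R$ whose derivatives of each positive order are bounded. A one-round $(\epsilon/3)$-DP protocol estimates $\sum_xh(\epsilon V_x)$ with error $O(\sqrt d)$.

*Proof.* Each site releases all its vectors $\epsilon V_{jx}$ with independent $\mathrm{Lap}(6)$ noise in every coordinate. For $\xi\sim\mathrm{Lap}(6)$, two integrations by parts give $\mathbb E(G-36G'')(y+\xi)=G(y)$ whenever $G'$ and $G''$ are bounded. Thus
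$$\tilde h=\prod_{i=1}^4(1-36\,\partial_i^2)^Jh,$$
evaluated at the sum of the $J$ noisy vectors, is unbiased for $h(\epsilon V_x)$. Since $\tilde h$ is Lipschitz, each of these $d$ independent estimates has bounded variance. ∎

### 3.3 Aggregation Algorithm on Server

Fix a smooth $\phi:\mathbb R^4\to[0,1]$ that equals one for $|v|\le1$ and zero for $|v|\ge2$. Put
$$\psi(v)=\phi(v)-\phi(2v),\qquad g=f\psi,\qquad h=f(1-\phi).$$
The function $g$ is smooth with compact support, so $\|g\|_*\lesssim1$. The function $h$ satisfies Lemma 3. With $s_l=2^l\epsilon$, homogeneity and telescoping give, for every $H\ge0$,
$$f(v)=\frac{h(\epsilon v)}\epsilon+\sum_{l=0}^{H-1}\frac{g(s_lv)}{s_l}+O(1/s_H).\tag{4}$$

**Algorithm 1: CrossSiteMatching** (for $J\ge3$). Set $H=\lceil\log_2d^{1/(2J-2)}\rceil$. Steps 1–3 run in parallel.

1. Estimate $\epsilon^{-1}\sum_xh(\epsilon V_x)$ by Lemma 3.
2. For $0\le l<H$, estimate $s_l^{-1}\sum_xg(s_lV_x)$ by (3), with budget $\epsilon'_l=\epsilon\,2^{-(H-l)/4}/20$.
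3. If $\Lambda\ge2^8$, set $K=\lfloor\frac14\log_2\Lambda\rfloor$ and estimate $\sum_xr_K(V_x)$ by (3), with $s=1$ and budget $\epsilon/3$.
4. Add the estimates, multiply by $2/N$ and clip to $[-1,1]$.

Step 3 uses the Fourier representation of $r_K$ on $\mathbb Z^4$, with frequencies in $[-\pi,\pi]^4$, so $\|r_K\|_*\lesssim4^K$. Each of Steps 1–3 spends at most $\epsilon/3$.

**Proposition 1.** For all counts, $\sum_xf(V_x)$ can be estimated with budget $2\epsilon/3$ and error $O(d/\Lambda)$. Steps 1–2 do so for $J\ge3$, and a two-round protocol does so for $J=2$.

*Proof.* Let $J\ge3$. Step 1 has error $O(\sqrt d/\epsilon)=O(d/\Lambda)$. The remainder in (4) contributes $O(d/\Lambda)$, since $s_H\asymp\Lambda$. In Step 2,
$$s_l/\epsilon'_l\asymp2^H2^{-3(H-l)/4}\lesssim\sqrt d,$$
so the first term of (3) dominates. As $2^{H(J-1)}\asymp\sqrt d$, the error at scale $l$ is at most a constant times
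$$\frac{2^{H-l}}\Lambda\,d\,2^{-3(J-1)(H-l)/4}\le\frac d\Lambda\,2^{-(H-l)/2}.$$
These errors sum to $O(d/\Lambda)$. Appendix B treats $J=2$. ∎

*Proof of the upper bound in Theorem 1.* Use Proposition 1 together with Steps 3–4. If $\Lambda<2^8$, the error is $O(N^{-1/2}+d/N+d/(N\Lambda))$, as required.

Otherwise $4^K\le\sqrt\Lambda$ and $1/\epsilon\le\sqrt d$. Step 3 then has error
$$O\left(4^K\sqrt d\,\epsilon^{-(J-1)}\right)=O\left(4^Kd\,\Lambda^{-(J-1)}\right)=O(d/\sqrt\Lambda).$$
Also $4^K\sqrt d\le d/\sqrt\Lambda$, because $\Lambda\le\sqrt d$. Lemma 1 and $K\asymp\log(1+\Lambda)$ finish the proof. ∎

## 4 Lower Bound

We now show that more interaction cannot improve these rates.

### 4.1 Hiding a Parity

**Lemma 4.** Suppose that $k$ parties, $2\le k\le J$, hold the rows of $z\in\{\pm1\}^{k\times n}$. Let $0<\rho_1\le\dots\le\rho_k\le1/4$ and $\kappa\ge0$. Assume that
$$\Pr[\Pi\in A\mid z]+\kappa\le(1+\rho_j)\left(\Pr[\Pi\in A\mid z']+\kappa\right)$$
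for every $A$ whenever $z,z'$ differ in one bit of party $j$. Put $q=2kn\kappa/\rho_1$ and assume $nq\le1$. Let $Q_\pm$ be the law of $\Pi$ when the columns are independent and uniform subject to having product $\pm1$. Then
$$\mathrm{TV}(Q_+,Q_-)\lesssim\min\{\sqrt n\,\rho_2\cdots\rho_k,\ n\rho_1\cdots\rho_k\}+nq .$$

The proof is in Appendix D.

### 4.2 Hard Populations

Each site will use one bit per stratum to choose how many patients are eligible for treatment. Call distributions $(\pi_0,\pi_1)$ a *pair at level $m$* if both are supported on $\{0\}\cup[m,m\sqrt d]$, both have mean at most $10m$, and
$$\pi_0(\{0\})\ge1/8,\qquad\pi_1(\{0\})=0 .$$
Let $\tilde\pi_b$ be the law of $\mathrm{Poi}(\lambda)$ with $\lambda\sim\pi_b$. Define the *leakage* of the pair by
$$L(\epsilon)=e^{10\epsilon m}\sum_{i\ge0}|\tilde\pi_0(i)-\tilde\pi_1(i)|\,(e^{i\epsilon}-1).$$

**Lemma 5.** Let $\epsilon\le1$.

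(a) The point masses at $0$ and $m$ form a pair at level $m$, with $L(\epsilon)\lesssim\epsilon m$ whenever $\epsilon m\le1$.

(b) For each integer $K\ge1$ with $18K^2\le\sqrt d$, there is a pair at level $1/(400K)$ with $L(\epsilon)\le2^{1-K}\epsilon$.

The proof is in Appendix E.

**Proposition 2.** There are constants $c_1,d_0>0$ with the following property. Let $d\ge d_0$ and $2\le k\le J$, and take a pair at level $m$. Suppose that $d^{-3/2}\le\rho_1\le\dots\le\rho_k\le1/4$, that $\rho_j\ge L(\epsilon_j)$, and that
$$\min\{\sqrt d\,\rho_2\cdots\rho_k,\ d\rho_1\cdots\rho_k\}\le c_1 .$$
Then $\mathcal R\gtrsim\min\{1,dm/N\}$.

*Proof.* **Populations.** Put $n=d-1$ and $a=\gamma(1-2\eta)m/(3J)$. Stratum $x\le n$ has parameters $\lambda_{1x},\dots,\lambda_{kx}\ge0$ and $y_x\in\{0,1\}$. Its potential outcomes are $Y(0)=0$ and $Y(1)=y_x$.

In this stratum, site $j\le k$ has controls with intensity $a$. It also has eligible patients with intensity $\lambda_{jx}$, each treated with probability $1/2$. The other sites have no patients there. In stratum $d$, every site has intensity $100JN$, treatment probability $1/2$ and zero outcomes. Normalizing the intensities defines $P_j$, and
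$$\tau=\sum_{j\le k}\frac{N_j}N\frac{U_j}{T_j},\qquad U_j=\sum_{x\le n}y_x(a+\lambda_{jx}),\qquad T_j=100JN+\sum_{x\le n}(a+\lambda_{jx}).$$

**Priors.** Let $\mathsf E$ and $\mathsf O$ be the averages of $\pi_{b_1}\otimes\dots\otimes\pi_{b_k}$ over bit vectors of even and odd weight. The measure $\mathsf E$ has mass $\alpha=2^{1-k}\pi_0(\{0\})^k\gtrsim1$ at the origin, and $\mathsf O$ has none. The origin violates overlap, so let $\mathsf E^\circ$ be $\mathsf E$ with that atom deleted. Write $[\mathsf M,y]$ for a measure $\mathsf M$ with outcome parameter $y$ attached. The two hypotheses draw the strata independently from
$$\nu_0=\frac{[\mathsf O,1]+[\mathsf E^\circ,0]}{2-\alpha}\qquad\text{or}\qquad\nu_1=\frac{[\mathsf E^\circ,1]+[\mathsf O,0]}{2-\alpha}.$$

**Separation.** The mean $\bar T$ of $T_j$ is the same under both hypotheses and for all $j\le k$. It satisfies $na\le\bar T\lesssim N+dm$. Since $\mathsf E$ and $\mathsf O$ have the same one-dimensional marginals,
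$$\mathbb E_0U_j-\mathbb E_1U_j=\frac{n\alpha a}{2-\alpha}.$$
The centers $\tau_b=\sum_{j\le k}(N_j/N)\,\mathbb E_bU_j/\bar T$ therefore differ by some $\Gamma\gtrsim\min\{1,dm/N\}$.

The variances of $U_j$ and $T_j$ are $O(nm^2\sqrt d)$. For large $d$, Chebyshev's inequality shows that, with probability at least $0.99$ under hypothesis $b$,
$$|U_j-\mathbb E_bU_j|+|T_j-\bar T|\le n\alpha a/8\qquad\text{for all }j\le k.\tag{5}$$
Since $0\le U_j\le T_j$, (5) implies $|\tau-\tau_b|\le\Gamma/4$.

Condition (5) also implies that the weights $N_j/T_j$, $j\le k$, agree within a factor $3/\gamma$. Every stratum $x\le n$ has some $\lambda_{jx}\ge m$. Its pooled propensity is thus at most $1/2$ and at least
$$\frac{1/2}{1+3Ja/(\gamma m)}=\frac1{4(1-\eta)}\ge\eta .$$
Hence the populations satisfy Assumptions 1–3 whenever (5) holds.

**Sampling.** Let each site draw a Poisson sample with the stated intensities. It pads the sample to size $N_j$ with a fixed record if necessary, and gives the protocol $N_j$ records drawn in random order without replacement. By Chebyshev's inequality, padding occurs at some site with probability at most $1/90$. Given that it does not, the inputs have exactly the required laws.

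Adding one patient to a Poisson sample changes at most one input record under a suitable coupling. The new patient replaces a padding record if there is one. Otherwise we use one step of reservoir sampling.

**Indistinguishability.** Introduce two intermediate priors,
$$\nu'=\frac{[\mathsf E,1]+[\mathsf E^\circ,0]}{2-\alpha},\qquad\nu''=\frac{[\mathsf E^\circ,1]+[\mathsf E,0]}{2-\alpha}.$$
They violate overlap, which is harmless because privacy holds for all inputs. They differ only in the treated outcome of strata where nobody is treated. They therefore generate the same law of the data.

To compare $\nu_0$ with $\nu'$, condition on which strata come from the first component and on the parameters of all other strata. In each remaining stratum $y_x=1$, and site $j$ can generate its patients from its own bit $b_j$. The bits have odd parity under $\nu_0$ and even parity under $\nu'$. The server can simulate the sites $j>k$. This is the setting of Lemma 4, whose hypothesis we now check with $\kappa=d^{-4}$.

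Fix all bits except that of site $j$ in stratum $x$. Let $G(i)$ be $\kappa$ plus the probability that $\Pi\in A$, given $i$ eligible patients there. By (1), consecutive values of $G$ differ by a factor of at most $e^{\epsilon_j}$. Hence $|G(i)-G(0)|\le(e^{i\epsilon_j}-1)G(0)$, and Jensen's inequality gives $\mathbb E_{\tilde\pi_b}G\ge e^{-10\epsilon_jm}G(0)$. The two expectations of $G$ thus differ by a factor of at most $1+L(\epsilon_j)\le1+\rho_j$.

Here $nq\lesssim d^{-1/2}$. For small $c_1$ and large $d_0$, Lemma 4 bounds the transcript distance between $\nu_0$ and $\nu'$ by $1/4$. The same argument, applied to the second component, compares $\nu''$ with $\nu_1$. So the two hypotheses are within total variation distance $1/2$.

An estimator with worst-case error at most $\Gamma/40$ would identify the hypothesis, by choosing the nearer center, with error probability at most $0.01+0.01+1/90$ under each. This is a contradiction. ∎

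### 4.3 Proofs of the Lower Bounds

We first show that
$$\mathcal R\gtrsim\min\{1,\ N^{-1/2}+(N\epsilon_1)^{-1}\}.\tag{6}$$
Take two strata with treatment probability $1/2$ and effects one and zero. Give the first stratum probability $1/2$ or $1/2+t$ at site 1, leaving the other sites fixed. The ATE changes by at least $\gamma t$.

For $t=c/\sqrt N$ with $c$ small, even the raw samples are within total variation distance $1/2$. Moreover, by (1), changing the law of one record multiplies $\Pr[\Pi\in A]+d^{-4}$ by at most $1+2t\epsilon_1$. So the transcripts are also within distance $1/2$ for $t=c\min\{1,1/(N\epsilon_1)\}$. Two-point testing gives (6).

Bound (6) proves both lower bounds for bounded $d$. We may therefore assume that $d$ is large.

*Proof of the lower bound in Theorem 1.* Apply Proposition 2 with $k=J$ and all $\rho_j=c\,d^{-1/(2J-2)}=c\epsilon/\Lambda$, for a small constant $c$. If $\Lambda\le1$, use Lemma 5(a) with $m=c'/\Lambda$ and $c'$ small. If $\Lambda>1$, use Lemma 5(b) with $K=\lceil\log_2(2\Lambda/c)\rceil$, which is $O(\log d)$. In both cases $L(\epsilon)\le\rho_j$ and $m\gtrsim1/\log(1+\Lambda)$. Combine the result with (6). ∎

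*Proof of the lower bound in Theorem 2.* The term $d/(N\log(2d))$ follows from Theorem 1 at $\epsilon=1$. If $m_*=1/(d\epsilon_1)$, then (6) gives the rest.

Otherwise, let $k\ge2$ attain $m_*$. Then $m_*\epsilon_k\le1$. For the first family with $k=2$ this is immediate. In every other case, $m_*\epsilon_k>1$ would make the $(k-1)$st term of the same family larger than $m_*$.

Use Lemma 5(a) with $m=cm_*$ and $\rho_j=Cm\epsilon_j$, where $C$ is the constant of that lemma and $c$ is small. One of the two products in Proposition 2 is at most $(Cc)^{k-1}\le c_1$. Also $\rho_1\gtrsim1/d$, because $m_*\ge1/(d\epsilon_1)$. Proposition 2 and (6) finish the proof. ∎

### 4.4 Discussion

First, privacy and heterogeneity are much more costly together than separately. Since $f$ is Lipschitz, a trusted curator attains error $O(N^{-1/2}+d/N+1/(N\epsilon))$. Averaging local estimates, as in [1], attains the same error if each site has overlap on its own. For $d\asymp\sqrt N$ and $\epsilon\asymp N^{-1/2}$, this error is $O(N^{-1/2})$. With only pooled overlap and no curator, the optimal error is of order $N^{-1/(4J-4)}$.

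Second, privacy is free in rate when $\epsilon\ge d^{-1/(2J-2)+\beta}$ for a fixed $\beta>0$. The sites then match the non-private pooled rate, up to a factor depending on $\beta$.

Finally, budgets combine through geometric means, and the smallest plays a special role. If $\epsilon_2=\dots=\epsilon_J=\epsilon$, site 1 can reduce its budget to $\Lambda/\sqrt d$ without changing $m_*$.

## 5 Conclusion and Future Work

We determined the minimax rate of private ATE estimation for a fixed number of heterogeneous sites with discrete covariates. The rate is sharp up to constants for equal budgets and up to logarithms for unequal budgets. Our constants may grow rapidly with $J$, and we have not evaluated the protocols empirically. Growing $J$, very unequal site sizes, larger $\delta$ and continuous covariates are not covered here.

## A Proof of Lemma 1

Put $u(i)=(-1)^i\binom K{i+2}/\binom K2$. Then $u(0)=1$, $|u|\le2^K$, and $u(i)=0$ for $i>K-2$. The Laguerre polynomials $\mathcal L_n(\lambda)=\sum_i\binom ni(-\lambda)^i/i!$ satisfy $|\mathcal L_n(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [21, Section 7.21]. Comparing coefficients gives
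$$\binom K2\lambda\sum_iu(i)\frac{\lambda^i}{i!}=\sum_{n=0}^{K-2}\mathcal L_n(\lambda)-(K-1)\mathcal L_{K-1}(\lambda).$$
Therefore $|\lambda\,\mathbb Eu(\mathrm{Poi}(\lambda))|\le4/K$.

For $v\in\mathbb Z_{\ge0}^4$, with the convention $0/0=0$, define
$$f^\circ(v)=\big(n_0+n_1-n_0u(n_1)\big)\frac{v_{11}}{n_1}-\big(n_0+n_1-n_1u(n_0)\big)\frac{v_{01}}{n_0}.$$
Each bracket vanishes when the corresponding denominator does. Let $\lambda_w$ be the mean of $n_w$ in stratum $x$. Conditioning on $(n_0,n_1)$ and using their independence,
$$\mathbb Ef^\circ(V_x)=\frac N2p_x\big(\mu_1(x)-\mu_0(x)\big)-\mu_1(x)\lambda_0\,\mathbb Eu(n_1)+\mu_0(x)\lambda_1\,\mathbb Eu(n_0).$$
Pooled overlap gives $\lambda_{1-w}\le\lambda_w/\eta$, so the last two terms are $O(1/K)$.

Let $r_K=f^\circ-f$ on nonnegative count vectors with $n_0+n_1\le8K/\eta^2$, and let $r_K=0$ elsewhere. Then $\sum_v|r_K(v)|\lesssim K^52^K\lesssim4^K$.

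When $n_0+n_1=s>8K/\eta^2$, we have $f=f^\circ$ on $\mathcal C$, and $|f-f^\circ|\lesssim2^Ks$ otherwise. Given $s$, Hoeffding's inequality bounds the probability that $V_x\notin\mathcal C$ by $2e^{-\eta^2s/2}$. Hence
$$\mathbb E|(f+r_K-f^\circ)(V_x)|\lesssim2^Ke^{-2K}\lesssim1/K .$$
The sum over strata thus has bias $O(d/K)$.

Since $f$ is Lipschitz, $\mathrm{Var}\,(f+r_K)(V_x)\lesssim Np_x+16^K$. The strata are independent, so the sum has variance $O(N+16^Kd)$. ∎

## B Proof of Proposition 1 for Two Sites

*Randomized response of strength $\rho\le1/2$* maps $z\in[-1,1]$ to $\pm1/\rho$ with probabilities $(1\pm\rho z)/2$. It is unbiased, and changing $z$ to $z'$ has privacy loss at most $2\rho|z-z'|$. For a complex number, we apply it to the real and imaginary parts.

Put $a_x=\epsilon V_{1x}$, $b_x=\epsilon V_{2x}$ and $f_0=f\phi$. By Lemma 3 and homogeneity, it suffices to estimate $\sum_xf_0(a_x+b_x)$ with budget $\epsilon/3$ and error $O(\sqrt d)$. Each of the constantly many steps below gets a constant share of this budget.

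**Decomposition.** The Laplace mechanism gives $\sum_xf_0(a_x)$ and $\sum_xf_0(b_x)$ with error $O(1)$. Choose a smooth $\theta:\mathbb R\to[0,1]$ with $\theta(t)+\theta(-t)=1$ and $\theta(t)=0$ for $t\le-1$. Define
$$I(a,b)=\theta\big(\log_2(|a|/|b|)\big)\big(f_0(a+b)-f_0(a)-f_0(b)\big),$$
with $I=0$ if either argument is zero. What remains is $\sum_x\big(I(a_x,b_x)+I(b_x,a_x)\big)$. We treat the first sum. The second runs in parallel with the roles exchanged.

For nonnegative $a,b$, we have $|I(a,b)|\lesssim|a|$, and $I(a,b)=-f_0(b)$ if $|a|\ge4$. Taking $2^H\asymp\sqrt d$,
$$I(a,b)=-\big(1-\phi(a/4)\big)f_0(b)+\sum_{l=-2}^{H-1}\psi(2^la)I(a,b)+O(d^{-1/2}).$$
The remainder sums to $O(\sqrt d)$. The first term is a product of bounded Lipschitz features, so Lemma 2 estimates its sum with error $O(\sqrt d)$.

**Features.** Choose a smooth $\zeta$, compactly supported in $\{v:\sum_iv_i>0\}$, that equals one on the nonnegative part of the support of $\psi$. Set
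$$G_{l,b}(v)=2^l\zeta(v)I(2^{-l}v,b).$$
The functions $2^lf_0(2^{-l}\,\cdot)$ obey the derivative bounds of $f$ uniformly in $l$. For $v$ in the support of $\zeta$ and $b\ge0$, the segment from $v$ to $v+2^lb$ stays a constant distance from zero. It follows that each fixed $v$-derivative of $G_{l,b}$ is $O(2^l|b|)$, vanishes when $2^l|b|>C$, and is $O(2^l)$-Lipschitz in $b$. Integration by parts gives the same three properties, uniformly in $\omega$, for
$$B_l(b,\omega)=(1+|\omega|)^6\,\hat G_{l,b}(\omega).$$
Let $A_l(a,\omega)=\psi(2^la)e^{\mathrm i2^l\omega\cdot a}/(1+|\omega|)$. If $\omega$ has density $(1+|\omega|)^{-5}/Z$ on $\mathbb R^4$, Fourier inversion gives
$$\psi(2^la)I(a,b)=Z\,2^{-l}\,\mathbb E\big[A_l(a,\omega)B_l(b,\omega)\big].$$

**Protocol.** Draw independent public frequencies $\omega_{lx}$. Site 1 releases $\tilde A_{lx}$, the randomized response to $A_l(a_x,\omega_{lx})$ with strength $c2^{-l}$. Each $A_l$ is $O(2^l)$-Lipschitz in $a$, and only $O(1)$ of them are nonzero at any given $a$. The total privacy loss is therefore $O(c\epsilon)$.

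Site 2 computes
$$Z\,\mathrm{Re}\sum_{l,x}2^{-l}\tilde A_{lx}B_l(b_x,\omega_{lx}),$$
which is unbiased for the remaining sum. Its variance is $O(d)$, because $|2^{-l}\tilde A_{lx}|\lesssim1$ and $\sum_l\sup_\omega|B_l(b,\omega)|^2\lesssim1$. Its sensitivity is $O(\epsilon2^H)$. Site 2 releases it with Laplace noise of scale $O(2^H)=O(\sqrt d)$. ∎

## C Proof of the Upper Bound in Theorem 2

By Lemma 1 with $K=2$, it suffices to estimate $\sum_xf(V_x)$ with error $O(dm_*\log^{J+1}(2d))$. Use (4) with $\epsilon=\epsilon_2$ and the least $H\ge0$ for which $s_H\ge1/m_*$. Since $m_*\ge1/(\sqrt d\,\epsilon_2)$, we have $H\lesssim\log(2d)$. The remainder contributes $O(dm_*)$.

For the term involving $h$, sites $2,\dots,J$ release the histograms of Lemma 3. Site 1 adds its exact scaled counts and applies the debiasing operator with exponent $J-1$. The resulting function is Lipschitz, so site 1 can release its sum with Laplace noise of scale $O(\epsilon_2/\epsilon_1)$. After division by $\epsilon_2$, the error is $O(\sqrt d/\epsilon_2+1/\epsilon_1)=O(dm_*)$.

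At a scale $s=s_l\in[\epsilon_2,1/m_*)$, each site $j\ge2$ releases randomized responses $\tilde A_{jx}$ to the features (2), with strength $\rho_j=\min\{1/2,\,c\epsilon_j/(sH)\}$. Site 1 then releases
$$\|g\|_*\,\mathrm{Re}\sum_xA_{1x}\prod_{j\ge2}\tilde A_{jx}$$
with Laplace noise of scale $C(sH/\epsilon_1)\prod_{j\ge2}\rho_j^{-1}$. For suitable $c$ and $C$, the $H$ scales together spend at most half of each site's budget.

Let $k\ge2$ be the largest index with $\epsilon_k\le s$. After division by $s$, the error at this scale is
$$\lesssim\frac{H^J}s\left(\sqrt d+\frac s{\epsilon_1}\right)\prod_{j=2}^k\frac s{\epsilon_j}.$$
For fixed $k\ge2$, this expression is nondecreasing in $s$. At $s=1/m_*$ it is at most $2H^Jdm_*$, by the definition of $m_*$. Summing over the $H$ scales proves the bound. ∎

## D Proof of Lemma 4

In Steps 1–4 the rows $Z^1,\dots,Z^k$ are independent and uniform. They remain independent given any prefix of the transcript, and each message changes only its sender's conditional law. Write
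$$\bar z^j=\mathbb E[Z^j\mid\Pi],\qquad E^j=\mathbb E[Z^j(Z^j)^\top\mid\Pi]-I,\qquad S=\sum_i\prod_j\bar z^j_i .$$
Put $t_j=4\rho_j^2$ and $\Theta=t_2\cdots t_k$. We first bound $\mathbb E|S|$.

**Step 1: the bits remain unpredictable.** Let $\beta_{ji}=\mathbb E[Z_i^j\mid Z^j_{-i},\Pi]$. Fix $Z^j_{-i}$, and let $p,p'$ be the transcript densities for the two values of $Z^j_i$. Then $|\beta_{ji}|=|p-p'|/(p+p')$. The hypothesis gives $\int(p-(1+\rho_j)p')_+\le\rho_j\kappa$, and likewise with $p,p'$ exchanged. Thus $\mathbb E(|\beta_{ji}|-\rho_j)_+\le\rho_j\kappa$.

We have $\beta_{ji}^2\le\rho_j^2+2(|\beta_{ji}|-\rho_j)_+$. By Markov's inequality and a union bound, the event
$$\mathcal G=\left\{\mathbb E[\beta_{ji}^2\mid\Pi]\le2\rho_j^2\ \text{ for all }i,j\right\}$$
has probability at least $1-q$.

**Step 2: a matrix decomposition.** Fix a transcript in $\mathcal G$ and drop the index $j$. Let $\Sigma=\mathrm{Cov}(Z\mid\Pi)$. Every predictor of $Z_i$ from $Z_{-i}$ has mean squared error at least $1-2\rho^2$. So $\Sigma$ is invertible. The best affine predictor has mean squared error $1/(\Sigma^{-1})_{ii}$, whence $(\Sigma^{-1})_{ii}\le1+t$. The positive semidefinite matrix $M=\Sigma+\Sigma^{-1}-2I$ therefore satisfies $M_{ii}\le t-\bar z_i^2$.

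Applying scalar functions to the eigenvalues of $\Sigma$, write $E=P+G$ with
$$P=(\Sigma-2I)_++\bar z\bar z^\top,\qquad G=\min(\Sigma-I,\,I).$$
For $\lambda>0$ we have $(\lambda-2)_+\le\lambda+\lambda^{-1}-2$ and $\min(\lambda-1,1)^2\le2(\lambda+\lambda^{-1}-2)$. Consequently,
$$P\succeq\bar z\bar z^\top,\qquad|P_{il}|\le t,\qquad G\succeq-I,\qquad\|G\|_F^2\le2nt .$$

Let $\tilde E$ be $E$ with each entry clipped to $[-2t,2t]$. Put $R=E-\tilde E$ and $F=\tilde E-P=G-R$. Clipping is 1-Lipschitz and fixes the entries of $P$, so $|F_{il}|\le\min\{|G_{il}|,3t\}$. Also
$$|R_{il}|\le(|G_{il}|-t)_+\le G_{il}^2/(4t),\qquad\text{so}\qquad\sum_{i,l}|R_{il}|\le n/2 .$$

**Step 3: a pointwise inequality.** On $\mathcal G$, expand
$$\sum_{i,l}\prod_j\tilde E^j_{il}=\sum_{i,l}\prod_j\left(P^j_{il}+F^j_{il}\right).$$
There are three kinds of terms.

- The term with no $F$ is at least $S^2$, by the Schur product theorem and $P^j\succeq\bar z^j(\bar z^j)^\top$.
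- A term with exactly one $F$ equals $\langle G^j-R^j,Q\rangle$, where $Q$ is the entrywise product of the other $P$ matrices. This $Q$ is positive semidefinite, with entries bounded by $\Theta$ in absolute value. The term is at least $-\mathrm{tr}\,Q-n\Theta/2\ge-3n\Theta/2$.
- A term containing both $F^j$ and $F^{j'}$ has absolute value $O\big(n\sqrt{t_jt_{j'}}\prod_{r\ne j,j'}t_r\big)=O(n\Theta)$, by Cauchy–Schwarz.

Hence
$$\sum_{i,l}\prod_j\tilde E^j_{il}\ge S^2-Cn\Theta\qquad\text{on }\mathcal G.\tag{7}$$

**Step 4: a supermartingale.** Define
$$\Phi(e_1,\dots,e_k)=\prod_j\mathrm{clip}_{[-2t_j,2t_j]}(e_j)-\sum_j\Big(\prod_{r\ne j}2t_r\Big)\left(|e_j|-2t_j\right)_+ .$$
In each variable separately, $\Phi$ is continuous and piecewise linear with successive slopes $w,w',-w$, where $|w'|\le w$. It is therefore separately concave.

Compute $(E^1_{il},\dots,E^k_{il})$ after each message. This vector is a martingale that starts at zero, and each message moves at most one coordinate. Jensen's inequality gives
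$$\mathbb E\sum_{i,l}\Phi(E^1_{il},\dots,E^k_{il})\le0 .$$
On $\mathcal G$, the sum is at least $S^2-Cn\Theta$, by (7) and the bound on $R$. Off $\mathcal G$ it is at least $-Cn^2\Theta$, because $|\Phi|\lesssim\Theta$ on $[-1,1]^k$. Since $nq\le1$, we obtain $\mathbb E[S^2\mathbf 1_{\mathcal G}]\lesssim n\Theta$.

In addition, $|S|\le n\prod_j\sqrt{t_j}$ on $\mathcal G$, and $|S|\le n$ always. Therefore
$$\mathbb E|S|\lesssim\min\{\sqrt n\,\rho_2\cdots\rho_k,\ n\rho_1\cdots\rho_k\}+nq.\tag{8}$$

**Step 5: from independent rows to fixed parity.** For $\theta\in[-1,1]$, let $\mathsf P_\theta$ be the column law with density $1+\theta\prod_jz_j$ relative to the uniform law. Fix an event $A$, and let $\Psi(\theta)=\Pr[\Pi\in A]$ under independent $\mathsf P_\theta$ columns. This is a polynomial in $\theta$, and $\Psi'(0)=\mathbb E[\mathbf 1\{\Pi\in A\}\,S]$.

For $0\le\theta<1$ and small $s$,
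$$\mathsf P_{\theta+s}=\theta\,\mathsf P_1+(1-\theta)\,\mathsf P_{s/(1-\theta)} .$$
Condition on the positions and values of the columns drawn from the first component. What remains is a protocol on $n'\sim\mathrm{Bin}(n,1-\theta)$ columns that satisfies the same hypothesis. Differentiating at $s=0$, applying (8) and averaging over $n'$ gives
$$|\Psi'(\theta)|\lesssim\min\left\{\sqrt{\frac n{1-\theta}}\,\rho_2\cdots\rho_k,\ n\rho_1\cdots\rho_k\right\}+nq .$$
For $\theta<0$, use $\mathsf P_{-1}$ and $|\theta|$ in the same way. Integrating over $(-1,1)$ bounds $|\Psi(1)-\Psi(-1)|$ as claimed, uniformly in $A$. ∎

## E Proof of Lemma 5

For (a), $L(\epsilon)=e^{10\epsilon m}\big(e^{m(e^\epsilon-1)}-1\big)\lesssim\epsilon m$.

For (b), put $x_i=2+16K^2\sin^2(\pi i/(2K))$ for $-K<i\le K$. Then $2+16i^2\le x_i\le18K^2$. Each $x_i$ is the same affine function of $\cos(\pi i/K)$. Discrete Fourier orthogonality therefore gives $\sum_i(-1)^iQ(x_i)=0$ for every polynomial $Q$ of degree less than $K$.

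Define a signed measure $\sigma$ by
$$\int p\,d\sigma=\sum_i(-1)^i\left[\frac{p(0)}{x_i}-\frac{p(1)}{x_i-1}+\frac{p(x_i)}{x_i(x_i-1)}\right].$$
If $p$ is a polynomial of degree at most $K$, the bracket is a polynomial in $x_i$ of degree less than $K$. So $\sigma$ annihilates all such $p$, and in particular its positive and negative parts have equal mass.

Using $\sum_{i\ne0}1/(16i^2)<1/4$, we get
$$\sigma(\{0\})\ge1/4,\qquad|\sigma|(\mathbb R)\le4,\qquad\int x\,d|\sigma|\le5/2 .$$
The common mass of the two parts thus lies in $[1/4,2]$. Normalize the positive and negative parts and scale their supports by $m=1/(400K)$. The resulting $\pi_0,\pi_1$ form a pair at level $m$. They share their first $K$ moments and are supported on $[0,U]$ with $U=18K/400$.

Expanding $e^{-\lambda}$ in the Poisson probabilities and using $n!\ge(n/e)^n$,
$$\sum_ie^i\,|\tilde\pi_0(i)-\tilde\pi_1(i)|\le\sum_{n>K}\frac{((1+e)U)^n}{n!}\le\sum_{n>K}2^{-n}=2^{-K}.$$
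Finally, $e^{i\epsilon}-1\le\epsilon e^i$ and $e^{10\epsilon m}\le2$. Hence $L(\epsilon)\le2^{1-K}\epsilon$. ∎
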